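\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{res}{Result}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\cp}{\stackrel{P}{\longrightarrow}}
\newcommand{\cd}{\stackrel{d}{\longrightarrow}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\hd}[1]{\par\medskip\noindent\textbf{#1}}

\begin{document}
\begin{center}
{\large Signed Bootstrap Weights in ARCH Models: Sharp Limits of Consistency}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the exchangeably weighted bootstrap in a stationary ARCH($p$) model with positive coefficients. Estimators are global minimizers, and the weights are real, with variance $\sigma_n^2=o(n)$ bounded away from zero. Bhattacharya (2012) conjectured consistency for the logarithmic least absolute deviations estimator. Under the usual variance and density conditions, we show that the conjecture holds for an error law if and only if $E(\log\epsilon^2)^2<\infty$. We also find the exact condition for each admissible array of weights whose negative part does not vanish in the limit. For the Gaussian likelihood, when the errors have four moments and a density continuous and positive at zero, no such array works. The bootstrap criterion is then unbounded below with an asymptotic probability that we bound from below explicitly, by about $7.3\%$ for $N(1,1)$ weights. Compactness is not a full remedy. In a Gaussian ARCH(1) model where $X_t^2$ has tail index $\kappa\in(1,2)$, the likelihood bootstrap on a rectangle that includes zero slope is consistent if and only if $\sigma_n=o(n^{1-1/\kappa})$.
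\end{abstract}

\section{Bootstrap in ARCH($p$) model}

Let $\{X_t\}$ be a strictly stationary solution of
\[
X_t=v_t^{1/2}\epsilon_t,\qquad v_t=v_t(\theta_0),\qquad v_t(\theta)=c_0+b_1X_{t-1}^2+\dots+b_pX_{t-p}^2 .
\]
Here $\theta=(c_0,b_1,\dots,b_p)$ ranges over $\Theta=(0,\infty)\times[0,\infty)^p$, and all coordinates of $\theta_0$ are positive. The $\epsilon_t$ are iid, and $X_t$ is a fixed measurable function of $\epsilon_t,\epsilon_{t-1},\dots$, which generate the $\sigma$-field $\A_t$. We observe $X_{1-p},\dots,X_n$.

Put $d_t(\theta)=\log(v_t(\theta)/v_t)$ and $\eta_t=\log\epsilon_t^2$. Each estimator $\hat\theta$ below minimizes $Q(\theta)=\sum_{t=1}^ng_t(\theta)$ over $\Theta$, where $g_t$ is the loss at $\theta$ minus the loss at $\theta_0$.

\hd{(a) Least Absolute Deviations (LAD) Estimator} (see Peng and Yao 2003). The loss is $|\log X_t^2-\log v_t(\theta)|$, so $g_t=|\eta_t-d_t|-|\eta_t|$. For this estimator we assume:
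\begin{description}
\item[B1.] $EX_t^2<\infty$, and $\eta_t$ has median $0$ and a density $f$ which is continuous and positive at $0$.
\end{description}

\hd{(b) Gaussian Likelihood Estimator} (see Hall and Yao 2003). The loss is $\log v_t(\theta)+X_t^2/v_t(\theta)$, so $g_t=d_t+\epsilon_t^2(e^{-d_t}-1)$. Here we assume:
\begin{description}
\item[B2.] $E\epsilon_t^2=1$, $E\epsilon_t^4<\infty$, and $\epsilon_t$ has a density which is continuous and positive at $0$.
\end{description}

The \textbf{Weighted Bootstrap Estimator} $\hat\theta^*$ is a measurable global minimizer of $Q_B(\theta)=\sum w_tg_t(\theta)$. If there is none, $\hat\theta^*$ counts as lying outside every subset of $\mathbb R^{p+1}$. The real weights $w_t=w_{nt}$ are row exchangeable and independent of the data. Write $\sigma_n^2=V(w_1)$ and $W_t=(w_t-1)/\sigma_n$. We call the weights \emph{admissible} if they satisfy the conditions of Bhattacharya (2012):
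\begin{description}
\item[A1.] $Ew_1=1$.
\item[A2.] $\inf_n\sigma_n^2>0$ and $\sigma_n^2=o(n)$.
\item[A3.] $Cov(w_1,w_2)=O(n^{-1})$.
\item[A4.] $n^{-1}\sum W_t^2\cp1$, and $W_1^2$ is uniformly integrable in $n$.
\end{description}
Let $P_B$ denote probability given the data. The bootstrap is \emph{consistent} if
\[
\sup_x\Big|P_B\big[\sqrt n\sigma_n^{-1}(\hat\theta^*-\hat\theta)\le x\big]-P\big[\sqrt n(\hat\theta-\theta_0)\le x\big]\Big|\cp0 .
\]

Bhattacharya (2012) treats AR(1) models under A1--A4 and simulates them with $N(1,1)$ weights. Section 4.4 of that report conjectures consistency for estimator (a), with $\sigma_n^2/n$ decreasing. It also expects consistency for estimator (b), under unspecified conditions on real weights. The closest theorems known to us are sufficient conditions for nonnegative weights. Chatterjee and Bose (2005) treat roots of smooth estimating equations, Varga and Zempl\'eni (2012) treat the GARCH likelihood on a compact set, and Zhu (2018) treats LAD autoregression. It is well known that negative weights can destroy convexity. We determine when they destroy consistency.

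\subsection{Inequalities for the weights}

Throughout, $c$ and $C$ are positive constants which may change from line to line, and $n$ is large. The norms $\|\cdot\|$ and $\|\cdot\|_1$ are the Euclidean and $\ell_1$ norms on $\mathbb R^n$, and $x^\pm=\max(\pm x,0)$. By A2 and A3,
\begin{equation}\label{var}
E\Big(\sum W_ty_t\Big)^2\le C\|y\|^2\qquad(y\in\mathbb R^n).
\end{equation}

Call the weights \emph{signed} if $Ew_1^-$ is bounded away from zero for large $n$. We also use this term along a subsequence. By A4, $EW_1^-=E|W_1|/2\ge c$, and hence $Ew_1^-\ge c\sigma_n-1$. So \emph{admissible weights with $\sigma_n\to\infty$ are always signed}, and nonnegative admissible weights have bounded $\sigma_n$. For signed weights we have $Ew_1^-\ge c\sigma_n$ and $E(w_1^-)^2\le\sigma_n^2$. The Paley--Zygmund inequality then gives $c_1>0$ such that
\begin{equation}\label{neg}
P(w_1\le-c_1\sigma_n)\ge c_1 .
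\end{equation}

We use two established results.

\begin{res}[see Pr\ae stgaard and Wellner 1993, Lemma 4.6]\label{pw}
Let the weights be admissible. If $y\in\mathbb R^n$ are unit vectors with $\max|y_t|\to0$ and $\sum y_t=o(\sqrt n)$, then $\sum W_ty_t\cd N(0,1)$.
\end{res}
The cited lemma centres the $W_t$ at their average $\bar W$. This changes nothing, since $\bar W=O_P(n^{-1/2})$.

\begin{res}[see Laskowski 1992; Wilkie 1996; van der Vaart and Wellner 1996, Theorem 2.6.7 and Corollary 2.2.8]\label{vc}
Let $g(x,\vartheta)$ be given by a fixed formula in finitely many real variables, using arithmetic, $\exp$, $\log$, absolute values and signs. Then $\{g(\cdot,\vartheta)\}$ is a VC-subgraph class. Consequently, if $|g(x_t,\vartheta)|\le F_t$ for all $\vartheta$ in a set $T$, and $e_t$ are independent symmetric signs, then
\[
E\sup_{\vartheta\in T}\Big|\sum e_tg(x_t,\vartheta)\Big|\le C\|F\|,
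\]
where $C$ depends only on the formula.
\end{res}

\begin{lem}\label{w}
Let the weights be admissible.

(a) In the setting of Result \ref{vc}, $E\sup_{\vartheta\in T}|\sum W_tg(x_t,\vartheta)|\le C\|F\|$.

(b) If $(\sum y_t)^2\le n\|y\|^2/2$, then $P(\sum W_ty_t\le-c\|y\|)\ge c$.
\end{lem}

\hd{Proof} For $j=1,\dots,n$, consider the disjoint pairs $\{t,t'\}$ with $t\ne t'$ and $t+t'\equiv j\pmod n$. Let $U_j(y)$ be the sum of $(W_t-W_{t'})(y_t-y_{t'})$ over these pairs. Every pair occurs for exactly one $j$, so
\[
\sum W_ty_t=\bar W\sum y_t+\frac1n\sum_jU_j(y).
\]
By exchangeability, multiplying the terms of $U_j$ by independent symmetric signs does not change its law as a process in $y$.

For (a), take $y_t=g(x_t,\vartheta)$. Apply Result \ref{vc} to $U_j$ given $W$, with envelope $|W_t-W_{t'}|(F_t+F_{t'})$. Jensen's inequality gives $E\sup|U_j|\le C\|F\|$. Also $E|\bar W|\sum F_t\le C\|F\|$ by (\ref{var}).

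For (b), averaging over $j$ shows that for some $j$ the sum of $(y_t-y_{t'})^2$ over the pairs is at least $\sum(y_t-\bar y)^2\ge\|y\|^2/2$. Now $U_j$ is the difference of two variables distributed as $\sum W_ty_t$. The Jensen and Khintchine inequalities give
\[
2E\Big|\sum W_ty_t\Big|\ge E|U_j|\ge c\,E|W_1-W_2|\,\|y\|\ge c\|y\|.
\]
The last step uses A4 and $E(W_1-W_2)^2\to2$. Since $\sum W_ty_t$ has mean zero, its negative part has mean at least $c\|y\|$. Now use (\ref{var}) and the Paley--Zygmund inequality. \hfill$\Box$

\subsection{A local Bootstrap Central limit theorem}

The next lemma uses the standard quadratic expansion of an M-estimation criterion. It reduces our problem to the behaviour of $Q_B$ away from $\theta_0$.

\begin{lem}\label{loc}
Take either estimator and admissible weights. Minimize over a fixed set $\Theta'\subset\Theta$ with $\theta_0$ in its interior, and suppose $\hat\theta\cp\theta_0$. Then the bootstrap is consistent if and only if $\hat\theta^*\cp\theta_0$. It is inconsistent if $P(\inf_{\Theta'}Q_B\le-n)\not\to0$.
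\end{lem}

\hd{Proof} Let $\Delta=\theta-\theta_0$ and $D_t=(1,X_{t-1}^2,\dots,X_{t-p}^2)^T/v_t$. Then $D_t$ is bounded and $d_t=\log(1+\Delta^TD_t)$. The matrix $M=ED_tD_t^T$ is positive definite, because $(X_{t-1}^2,\dots,X_{t-p}^2)$ has a density.

For estimator (a), put $\psi_t=-\mathrm{sgn}(\eta_t)D_t$ and $H=f(0)M$. For estimator (b), put $\psi_t=(1-\epsilon_t^2)D_t$ and $H=M/2$. In both cases $\psi_t$ is a stationary, ergodic, square integrable martingale difference. Let $r_t(\theta)=g_t(\theta)-\psi_t^T\Delta$.

\hd{Step 1.} For small $r$, and for every sequence $\delta_n\to0$,
\begin{equation}\label{rem}
E\sup_{|\Delta|\le r}r_t^2\le Cr^3,\qquad
\sup_{|\Delta|\le\delta_n}\frac{|\sum r_t-n\Delta^TH\Delta|}{1+n|\Delta|^2}\cp0 .
\end{equation}

For estimator (b), the second and third derivatives of $g_t$ near $\theta_0$ are bounded by $C(1+\epsilon_t^2)$. So (\ref{rem}) follows from Taylor's formula and the ergodic theorem.

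For estimator (a), write $g_t=-\mathrm{sgn}(\eta_t)d_t+\Gamma_t$. On $|\Delta|\le r$, the function $\Gamma_t$ is Lipschitz with constant $CI(|\eta_t|\le Cr)$, and it vanishes at $\theta_0$. Hence $|r_t|\le Cr(r+I(|\eta_t|\le Cr))$, which gives the first bound. Next,
\[
\sum\mathrm{sgn}(\eta_t)(d_t-D_t^T\Delta)=-\frac12\sum\mathrm{sgn}(\eta_t)(D_t^T\Delta)^2+O(n|\Delta|^3)=o_P(1)\,n|\Delta|^2 .
\]
We have $E(\Gamma_t|\A_{t-1})=\varphi(d_t)$, where
\[
\varphi(d)=E(|\eta_1-d|-|\eta_1|)\sim f(0)d^2,\qquad\varphi'(d)=O(|d|)\qquad(d\to0).
\]
Thus $\sum\varphi(d_t)=n\Delta^TH\Delta+o_P(1)n|\Delta|^2$. These estimates are uniform on $|\Delta|\le\delta_n$.

It remains to bound the martingale $S(\theta)=\sum(\Gamma_t-\varphi(d_t))$. On $|\Delta|\le r$ we have $ES^2\le Cnr^3$. Outside an event of probability $C/(nr)$, $S$ is Lipschitz there with constant $Cnr$. For $\gamma>0$, Chebyshev's inequality on a $\gamma r$-net gives
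\[
P\Big(\sup_{|\Delta|\le r}|S|>C\gamma nr^2\Big)\le C_\gamma/(nr).
\]
Summing over the small radii $r=2^jn^{-1/2}$, $j\ge0$, completes Step 1.

\hd{Step 2.} Put $h=\sigma_n/\sqrt n$, so $h\to0$. By Lemma \ref{w}(a) and (\ref{rem}),
\[
E\sup_{|\Delta|\le r}\Big|\sigma_n\sum W_tr_t\Big|\le Cnr^2\cdot hr^{-1/2}.
\]
The factors $hr^{-1/2}$ for $r=2^jh$, $j\ge0$, sum to $O(\sqrt h)$. Hence, uniformly for $|hz|\le\delta_n$,
\begin{equation}\label{quad}
\sigma_n^{-2}Q_B(\theta_0+hz)=z^TT_n+z^THz+o_P(1)(1+|z|^2),
\end{equation}
where $T_n=\sum w_t\psi_t/(\sigma_n\sqrt n)=O_P(1)$.

Suppose $\hat\theta^*\cp\theta_0$, and let $\delta_n\to0$ slowly. Comparing the values of (\ref{quad}) at $(\hat\theta^*-\theta_0)/h$ and at $-H^{-1}T_n/2$ shows that these points differ by $o_P(1)$. The same argument without weights gives
\[
\hat\theta-\theta_0=-(2nH)^{-1}\sum\psi_t+o_P(n^{-1/2}).
\]
Subtracting,
\[
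(\hat\theta^*-\hat\theta)/h=-(2H)^{-1}n^{-1/2}\sum W_t\psi_t+o_P(1).
\]
Consistency now follows from Result \ref{pw}, the ergodic theorem, the Cram\'er--Wold device and the martingale central limit theorem.

Conversely, consistency gives $\hat\theta^*-\hat\theta=O_P(h)$, so $\hat\theta^*\cp\theta_0$. Then (\ref{quad}) gives $\inf_{\Theta'}Q_B=Q_B(\hat\theta^*)=o_P(n)$. \hfill$\Box$

\medskip
For the global arguments, write $\theta=e^su$, where $u\in[0,1]^{p+1}$ has largest coordinate $1$. Allowing all such $u$ and all $s\in[-\infty,\infty]$ gives a compact space $\bar\Theta$. Almost surely $d_t=s+\log(u^TD_t)$ is a continuous map from $\bar\Theta$ to $[-\infty,\infty]$. At each point other than $\theta_0$, it is almost surely nonzero.

If $w_t\equiv1$, or if the weights are admissible and nonnegative, then
\begin{equation}\label{lln}
n^{-1}\sum w_t\xi_t\cp E\xi_1
\end{equation}
for every integrable stationary ergodic sequence independent of the weights. For bounded $\xi_t$ this follows from (\ref{var}). The general case follows by truncation, as $E|w_t|=1$. By a finite covering, (\ref{lln}) holds uniformly on $\bar\Theta$ when $\xi_t(\theta)$ is uniformly bounded and continuous there.

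\section{Bootstrap for the LAD estimator}

Consistency is governed by the errors closest to zero. Define
\[
\ell_t=1+\eta_t^-,\qquad\rho_n=\Big(\sum_{t=1}^n\ell_t^2\Big)^{1/2}\Big/\sum_{t=1}^n\ell_t .
\]
If $m_n=\max\ell_t/\sum\ell_t$, then $m_n\le\rho_n\le m_n^{1/2}$. So a classical theorem on maxima and sums takes the following form.

\begin{res}[see O'Brien 1980]\label{ob}
$\rho_n\cp0$ if and only if $x\mapsto E\ell_1I(\ell_1\le x)$ is slowly varying. In that case $E\ell_1^a<\infty$ for all $a<1$.
\end{res}

\subsection{The exact condition for consistency}

\begin{thm}\label{lad}
Assume B1 and let the weights be admissible.

(a) If the weights are nonnegative, the LAD bootstrap is consistent.

(b) If $\sigma_n\rho_n\cp0$, it is consistent.

(c) Suppose that along some subsequence the weights are signed and $\sigma_n\rho_n$ does not tend to $0$ in probability. Then it is inconsistent, and $\hat\theta^*$ does not converge to $\theta_0$ in probability.

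In particular, for signed weights it is consistent if and only if $\sigma_n\rho_n\cp0$.
\end{thm}

\hd{Proof}

\hd{Step 1.} We first describe $d_t$ on all of $\Theta$. Write $\theta=e^s(e^{-L_0},\dots,e^{-L_p})$, with $L_i\in[0,\infty]$ and $\min L_i=0$. Put
\[
\zeta_t=1+\log(p+1)+\sum_{i=0}^p\big(|\log v_{t-i}|+\eta_{t-i}^+\big).
\]
By B1, $E\zeta_t^2<\infty$. Since $\log X_t^2=\log v_t+\eta_t^++1-\ell_t$, replacing the sum $v_t(\theta)$ by its largest term gives
\begin{equation}\label{trop}
\Big|d_t-s+\min\big\{L_0,\ \min_{1\le i\le p}(L_i+\ell_{t-i})\big\}\Big|\le\zeta_t .
\end{equation}
The minimum in (\ref{trop}) lies between $a_t$ and $2a_t$, where
\begin{align}
a_t&=\min\big\{L_0,\ \min_{1\le i\le p}\max(L_i,\ell_{t-i})\big\}\nonumber\\
&=\int_0^{L_0}I\big(\ell_{t-i}>x\text{ for all }i\ge1\text{ with }L_i\le x\big)\,dx.\label{cake}
\end{align}
Since some $L_i$ is zero, $0\le a_t\le\max_{1\le i\le p}\ell_{t-i}$.

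\hd{Step 2.} Let $w_t\equiv1$, or let the weights be admissible and nonnegative. Put $\Lambda_w(\theta)=n+n|s|+\sum w_ta_t$. We show that for each $\delta>0$, with probability tending to one,
\begin{equation}\label{coer}
\sum w_tg_t(\theta)\ge c_\delta\Lambda_w(\theta)\qquad\text{for all }|\theta-\theta_0|\ge\delta .
\end{equation}

\hd{Claim 1.} Let $I_t=I(|\eta_t|>K)$ and $\gamma>0$. If $K$ is large, then with probability at least $1-\gamma-o(1)$ we have $\sum w_t|d_t|I_t\le2\gamma\Lambda_w$ for all $\theta$.

\smallskip
Fix a nonempty set $\mathcal I\subset\{1,\dots,p\}$ and a residue class of $t$ modulo $p+1$. Order the class by decreasing $\min_{i\in\mathcal I}\ell_{t-i}$. This ordering is independent of the pairs $(w_t,I_t)$ in the class. So the reordered pairs, indexed by $j$, have their original exchangeable law. Running means of an exchangeable sequence form a reverse martingale. With $q=P(|\eta_1|>K)$, Doob's inequalities and the boundedness of $\sigma_n$ give
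\[
P\Big(\min_{k\ge k_0}\frac1k\sum_{j\le k}w_j<\frac12\Big)\le\frac C{k_0},\qquad
P\Big(\max_k\frac1k\sum_{j\le k}w_jI_j>\frac\gamma2\Big)\le\frac{2q}\gamma .
\]
Also $I_1=\dots=I_{k_0}=0$ except with probability at most $k_0q$. Outside these three exceptional events, $\sum_{j\le k}w_jI_j\le\gamma\sum_{j\le k}w_j$ for every $k$.

Choose $k_0$, and then $K$, so that the total exceptional probability over all sets $\mathcal I$ and all classes is below $\gamma$. Integrating in (\ref{cake}) gives $\sum w_ta_tI_t\le\gamma\sum w_ta_t$ for all $\theta$. For large $K$, (\ref{lln}) also gives $\sum w_t\zeta_tI_t\le\gamma n$ with probability tending to one. Since $\zeta_t\ge1$ and $|d_t|\le|s|+2a_t+\zeta_t$, Claim 1 follows.

\hd{Claim 2.} With probability tending to one, $\sum w_t\varphi(d_t)\ge c_\delta'\Lambda_w$ for all $|\theta-\theta_0|\ge\delta$.

\smallskip
By convexity, $\varphi(d)\ge c\min(d^2,|d|)$. The uniform version of (\ref{lln}), applied to $\min(d_t^2,1)$, gives $\sum w_t\varphi(d_t)\ge c_\delta''n$ on this set.

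Next, $|d_t|\ge a_t-|s|-\zeta_t$ gives
\[
\sum w_t|d_t|\ge\sum w_ta_t-2n|s|-Cn.
\]
Also $|d_t|\ge|s|-C$ whenever $2\max_{1\le i\le p}\ell_{t-i}+\zeta_t\le C$. For large $C$ this event has probability above $1/2$, so
\[
\sum w_t|d_t|\ge n|s|/2-Cn.
\]
Adding the first bound to six times the second gives $7\sum w_t|d_t|\ge\Lambda_w-Cn$. Hence $\sum w_t\varphi(d_t)\ge c\Lambda_w-Cn$. A convex combination of this with the bound $c_\delta''n$ proves Claim 2.

\medskip
Now let $\bar d_t$ be $d_t$ clipped to $[-K,K]$, and let $\bar g_t=|\eta_t-\bar d_t|-|\eta_t|$. If $I_t=0$, then $g_t=\bar g_t+(|d_t|-K)^+$. In all cases $g_t\ge\bar g_t-(|d_t|-K)^+$. Since $\varphi$ is 1-Lipschitz,
\[
g_t\ge\varphi(d_t)-2|d_t|I_t+\big(\bar g_t-\varphi(\bar d_t)\big).
\]
The last term is bounded, continuous on $\bar\Theta$, and has mean zero. Its weighted sum is therefore $o_P(n)$ uniformly. As $\gamma$ is arbitrary, the two claims prove (\ref{coer}).

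The criterion is continuous and vanishes at $\theta_0$. So (\ref{coer}) shows that minimizers exist with probability tending to one and converge to $\theta_0$. In particular $\hat\theta\cp\theta_0$ under B1 alone, and Lemma \ref{loc} gives (a).

\hd{Step 3.} We prove (b). Let $\Lambda$ be $\Lambda_w$ for $w_t\equiv1$. By (\ref{coer}) and Lemma \ref{loc}, it suffices to show that $\sup_\Theta|Q_B-Q|/\Lambda\cp0$. Given the data, apply Lemma \ref{w}(a) to the functions $\lambda g_t(\theta)$ with $\lambda=1/\Lambda(\theta)$. It then suffices to find $F_t\ge\sup_\Theta|g_t|/\Lambda$ with $\sigma_n\|F\|\cp0$. We do this by bounding the largest share of one term in a sum, an idea borrowed from the ``sensitivities'' of Langberg and Schulman (2010).

If $L_0=0$, then $a_t=0$. Otherwise $L_j=0$ for some $j\ge1$. With $L=\min_{i\ne j}L_i$, where $i=0$ is included,
\[
\min(\ell_{t-j},L)\le a_t\le\min(\ell_{t-j},L)+\mu_t,\qquad
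\mu_t=\sum_{1\le i<i'\le p}\min(\ell_{t-i},\ell_{t-i'}).
\]
Since $|g_t|\le|s|+2a_t+\zeta_t$, we may take
\[
F_t=\frac{1+\zeta_t+2\mu_t}n+2\sum_{j=1}^p\tau_{tj},\qquad
\tau_{tj}=\sup_{L>0}\frac{\min(\ell_{t-j},L)}{\sum_{r=1}^n\min(\ell_{r-j},L)} .
\]
The term $(1+\zeta_t)/n$ contributes $O_P(\sigma_n/\sqrt n)=o_P(1)$ to $\sigma_n\|F\|$.

The law of $(\tau_{tj})_t$ does not depend on $j$, so consider $j=0$. Suppose $\ell_t$ is the $k$th largest value $\ell_{(k)}$. Then $\tau_{t0}\le1/k$. If $k\le1/(4\rho_n^2)$, we also have
\[
\tau_{t0}\le\frac{\ell_{(k)}}{\sum_{i>k}\ell_{(i)}}\le\frac{\ell_{(k)}}{\|\ell\|_1-\sqrt k\|\ell\|}\le\frac{2\ell_{(k)}}{\|\ell\|_1},
\]
because $\min(x,L)/x$ is nonincreasing in $x$. Therefore
\begin{equation}\label{sens}
\sum_t\tau_{t0}^2\le4\rho_n^2+\sum_{k>1/(4\rho_n^2)}k^{-2}\le12\rho_n^2 .
\end{equation}
So the terms $\tau_{tj}$ contribute $o_P(1)$ as well.

Finally consider $\mu_t$. By A2, $\rho_n\cp0$, so Result \ref{ob} gives $G=n^{-1}\sum\ell_r^{2/3}=O_P(1)$. Taking $L=\ell_t$ and using $\min(\ell_r,\ell_t)\le\ell_r^{2/3}\ell_t^{1/3}$ gives $\tau_{t0}\ge\ell_t^{2/3}/(nG)$. By (\ref{sens}), $\sum\ell_t^{4/3}=o_P(n^2/\sigma_n^2)$. Now
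\[
\min(\ell_{t-i},\ell_{t-i'})^2\le\ell_{t-i}^{4/3}\,\ell_{t-i'}^{2/3}.
\]
Within a residue class of $t$ modulo $p+1$, the second factors are independent of all the first factors and have finite mean. The conditional Markov inequality gives $\|\mu\|^2=o_P(n^2/\sigma_n^2)$. This proves (b).

\hd{Step 4.} We prove (c), working along the given subsequence. Choose $L=L_n>1$ so that $x_t=\min(1,\ell_t/L)$ satisfies $nEx_1=\sigma_n$. Since $x_t\ge1/L$, we have $L\sigma_n\ge n$.

Suppose $nEx_1^2\to0$. Then $\|x\|\cp0$ and $\|x\|_1-\sigma_n\cp0$, and $x=\ell/L$ with probability tending to one. This gives $\sigma_n\rho_n\cp0$, contrary to assumption. So we may pass to a subsequence on which $nEx_1^2\ge c$.

Put
\[
\theta_n=(e^{-L},1,0,\dots,0),\qquad y_t=|\eta_t/L+x_{t-1}|-|\eta_t/L|.
\]
Then $|y_t|\le x_{t-1}\le1$, and $y_t=x_{t-1}$ when $\eta_t>0$. By (\ref{trop}), $|g_t(\theta_n)-Ly_t|\le\zeta_t$. So by (\ref{var}) and the ergodic theorem,
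\[
Q_B(\theta_n)\le L\sum w_ty_t+Cn
\]
with probability tending to one. By Lemma \ref{loc}, it is enough to prove that for every $A>0$,
\begin{equation}\label{goal}
\limsup P\Big(\sum w_ty_t\le-A\sigma_n\Big)>0 .
\end{equation}

\hd{Case 1.} $nP(x_1>\gamma)\to0$ for every $\gamma>0$.

Then $\max|y_t|\cp0$. Also $\|y\|^2\ge\sum_{t\text{ even}}x_{t-1}^2I(\eta_t>0)$. The right side is a sum of independent variables in $[0,1]$, and its mean is bounded away from zero. So $P(\|y\|\ge c_2)\ge c_2$ for some $c_2>0$. By Markov's inequality, $\|y\|_1\le2\sigma_n/c_2$ except with probability at most $c_2/2$.

When both bounds hold, $\sum y_t/\|y\|=o(\sqrt n)$. Result \ref{pw} then shows that $\sum W_ty_t/\|y\|$ is conditionally asymptotically standard normal. Since $\sum w_ty_t\le\sigma_n(2/c_2+\sum W_ty_t)$, we obtain (\ref{goal}).

\hd{Case 2.} Along a further subsequence, $nP(x_1>\gamma)\ge\gamma$ for some $\gamma\in(0,1)$.

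For even $t$, the events $\{x_{t-1}>\gamma,\ \eta_t>0\}$ are independent. Thin them, using auxiliary independent randomization, so that each has probability exactly $\gamma/(2n)$. Let $J$ be the set of $t$ for which the thinned event occurs. Then $|J|$ has a Poisson limit with mean $\gamma/4$.

Given $J$, each $x_{t-1}$ with $t\notin J$ has mean at most $2Ex_1$. Indeed, if $t-1\in J$ it equals $1/L\le Ex_1$, and otherwise it is conditioned only on an event of probability above $1/2$. So for each fixed $m\ge1$, with probability bounded away from zero,
\[
|J|=m,\qquad y_t>\gamma\ \ (t\in J),\qquad\sum_{t\notin J}|y_t|\le4\sigma_n .
\]
Fix such data. Let $y'$ be $y$ with the coordinates in $J$ set to zero.

Suppose first that $\|y'\|^2>m$. Then $m<\|y'\|_1\le4\sigma_n$, so $\|y\|_1\le8\sigma_n=o(\sqrt n)$. Lemma \ref{w}(b) gives $\sum w_ty_t\le\sigma_n(8-c\sqrt m)$ with probability at least $c$.

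Suppose next that $\|y'\|^2\le m$. Let $\mathcal E$ be the event that $w_t\le-c_1\sigma_n$ for all $t\in J$ and that $\sum W_t^2\le2n$. Let $N$ count the weights that are at most $-c_1\sigma_n$. Exchangeability, (\ref{neg}) and Jensen's inequality give
\[
P(\mathcal E)\ge E(N/n)^m-o(1)\ge c_1^m-o(1).
\]
Given $\mathcal E$, the $W_t$ with $t\notin J$ are exchangeable, with second moment at most $3$. By (\ref{var}), their sum has conditional second moment $O(n)$. So their conditional mixed second moments are $O(1/n)$, and
\[
E\Big[\Big(\sum W_ty_t'\Big)^2\,\Big|\,\mathcal E\Big]\le3m+O(\sigma_n^2/n)\le4m .
\]
Hence, with conditional probability at least $3/4$,
\[
\sum w_ty_t\le\sigma_n\big(-c_1\gamma m+4+4\sqrt m\big).
\]
In both situations a large fixed $m$ gives (\ref{goal}). \hfill$\Box$

\subsection{Special choices for the weights and errors}

\begin{cor}
Assume B1.

(i) The LAD bootstrap is consistent for all admissible weights if and only if $E(\log\epsilon_1^2)^2<\infty$. This remains true if $\sigma_n^2/n$ is required to decrease.

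(ii) Let the weights be iid from a fixed law with mean one, finite variance and $P(w_1<0)>0$. Then it is consistent if and only if $E\ell_1I(\ell_1\le x)$ is slowly varying.

(iii) Let $P(\eta_1<-x)\sim cx^{-\alpha}$ and let the weights be admissible. For $1<\alpha<2$ it is consistent if and only if $\sigma_n=o(n^{1-1/\alpha})$. For $\alpha=1$ the condition is $\sigma_n=o(\log n)$. For $0<\alpha<1$ it is inconsistent for all signed weights.
\end{cor}

\hd{Proof} (i) The moment condition is equivalent to $E\ell_1^2<\infty$, which gives $\rho_n=O_P(n^{-1/2})$. Suppose instead that $E\ell_1^2=\infty$. For every $K$,
\[
\|\ell\|_1\le Kn+\#\{t:\ell_t>K\}^{1/2}\|\ell\|,
\]
and $\|\ell\|/\sqrt n\to\infty$ almost surely. Hence $\sqrt n\rho_n\cp\infty$. Choose $h_n\downarrow0$ so slowly that $h_n\sqrt n\rho_n\cp\infty$. Then $\sigma_n=h_n\sqrt n\to\infty$, and Theorem \ref{lad}(c) applies to iid $N(1,\sigma_n^2)$ weights.

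(ii) Combine Theorem \ref{lad} with Result \ref{ob}.

(iii) Here $n^{-2/\alpha}\|\ell\|^2$ has a positive stable limit. In the three cases, $\|\ell\|_1$ has exact order $n$, $n\log n$ and $n^{1/\alpha}$ in probability. Apply Theorem \ref{lad}, recalling that the weights are signed along any subsequence where $\sigma_n\to\infty$. \hfill$\Box$

\hd{Example.} Let $\eta_t$ have density $\frac\alpha2(1-x)^{-1-\alpha}$ on $(-\infty,0]$ and $\frac\alpha2$ on $(0,1/\alpha]$. Let $\epsilon_t=\pm e^{\eta_t/2}$ with an independent symmetric sign, and take $\sum b_i<1/E\epsilon_1^2$. These errors are bounded and satisfy B1. For $\alpha<1$ the conjecture already fails with $N(1,1)$ weights. Standard exponential weights have the same mean and variance, and they give a consistent bootstrap.

\section{Bootstrap for the likelihood estimator}

For the likelihood, signed weights fail even when the errors are normal.

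\subsection{Nonexistence of the bootstrap estimator}

\begin{thm}\label{mle}
Assume B2 and let the weights be admissible.

(a) If the weights are nonnegative, the likelihood bootstrap is consistent.

(b) In general,
\begin{equation}\label{arc}
P\Big(\inf_\Theta Q_B=-\infty\Big)\ge\frac2\pi\,E\arctan\frac{\sum(w_t^-)^{1/2}}{\sum(w_t^+)^{1/2}}-o(1).
\end{equation}
In particular, the bootstrap is inconsistent whenever the weights are signed along a subsequence.
\end{thm}
The denominator in (\ref{arc}) vanishes with probability $o(1)$, and we read the ratio as $0$ in that event. The arctangent is the one in Breiman's (1965) arcsine law for randomly weighted averages of independent variables. We prove the dependent version that we need.

\hd{Proof} (a) The function $g_t$ extends continuously to $\bar\Theta$, with values in $(-\infty,\infty]$. It is bounded below by $1+\eta_t-\epsilon_t^2$, which is integrable by B2. At each point other than $\theta_0$ we have $Eg_t\in(0,\infty]$, since $E(g_t|\A_{t-1})=d_t+e^{-d_t}-1$ when $d_t$ is finite.

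By monotone convergence, each such point has a neighbourhood $U$ and a constant $K$ with $E\min(K,\inf_Ug_t)>0$. A finite covering and (\ref{lln}) show that $\hat\theta$ and $\hat\theta^*$ converge to $\theta_0$; this is Wald's argument. Now apply Lemma \ref{loc}.

\medskip
(b) Put $R_t=X_t^2/X_{t-1}^2$. If $\sum w_tR_t<0$, then $A=\sum w_tX_t^2/(\gamma+X_{t-1}^2)<0$ for some $\gamma>0$. As $\lambda\downarrow0$,
\[
Q_B(\lambda\gamma,\lambda,0,\dots,0)=A/\lambda+\Big(\sum w_t\Big)\log\lambda+\text{const}\longrightarrow-\infty .
\]
It therefore suffices to evaluate $P(\sum w_tR_t<0)$.

\hd{Step 1.} There is $\beta>0$ such that, for nonrandom $u_t=u_{nt}\ge0$ with $\sum u_t^2=O(n)$,
\begin{equation}\label{lap}
E\exp\Big(-n^{-2}\sum u_tR_t\Big)-\exp\Big(-\beta n^{-1}\sum\sqrt{u_t}\Big)\longrightarrow0 .
\end{equation}

With $b_1$ at its true value, write
\[
R_t=b_1\epsilon_t^2+V_t\epsilon_t^2/\epsilon_{t-1}^2,\qquad V_t=(v_t-b_1X_{t-1}^2)/v_{t-1}.
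\]
The variable $V_t$ is positive, bounded and $\A_{t-2}$-measurable. The terms $b_1\epsilon_t^2$ contribute $O_P(1/n)$ to the exponent, so we drop them.

If $Z$ is an independent standard exponential variable, then
\[
\chi(x):=E\big(1-e^{-x\epsilon_1^2/\epsilon_0^2}\big)=P\big(|\epsilon_0|<|\epsilon_1|\sqrt{x/Z}\big).
\]
By B2 and dominated convergence, $\chi(x)\le C\sqrt x$, and $\chi(x)\sim\beta_0\sqrt x$ as $x\downarrow0$ for some $\beta_0>0$. Define
\[
\xi_t=1-\exp\Big(-\frac{u_tV_t\epsilon_t^2}{n^2\epsilon_{t-1}^2}\Big),\qquad
q_t=E(\xi_t|\A_{t-2})=\chi(u_tV_t/n^2)\le\frac{C\sqrt{u_t}}n .
\]
The autocovariances of $\sqrt{V_t}$ tend to zero, because it is a bounded stationary function of an iid sequence. Hence $n^{-1}\sum\sqrt{u_tV_t}$ has variance $o(1)$. With $\beta=\beta_0E\sqrt{V_1}$, it follows that
\begin{equation}\label{comp}
\sum q_t\le C,\qquad\sum q_t=\beta n^{-1}\sum\sqrt{u_t}+o_P(1).
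\end{equation}
Next use $V_t\le C$ and $u_t\le C\sqrt n$, and integrate over $\epsilon_{t-2}$. This gives
\[
E\xi_{t-1}\xi_t\le\frac{C\sqrt{u_{t-1}}}n\,E\Big[|\epsilon_0|\min\big(1,Cn^{-3/2}\epsilon_1^2/\epsilon_0^2\big)\Big].
\]
By dominated convergence, $\sum E\xi_{t-1}\xi_t\to0$.

Put $\nu_t=(1-\xi_t)e^{q_t}-1$ and $\Pi_t=\prod_{r=1}^t(1+\nu_r)$, with $\nu_0=0$ and $\Pi_{-1}=\Pi_0=1$. Then
\[
0\le\Pi_t\le C,\qquad|\nu_t|\le C(\xi_t+q_t),\qquad|E(\nu_t|\A_{t-2})|\le q_t^2.
\]
Since $\Pi_t-\Pi_{t-1}=\Pi_{t-2}(\nu_t+\nu_{t-1}\nu_t)$, we get
\[
|E\Pi_n-1|\le C\sum\big(Eq_t^2+E|\nu_{t-1}\nu_t|\big)\longrightarrow0 .
\]
Finally $\prod(1-\xi_t)=\Pi_ne^{-\sum q_t}$, so (\ref{comp}) proves (\ref{lap}).

\hd{Step 2.} Put $\omega_t=w_t/\sigma_n$ and $A_\pm=n^{-1}\sum(\omega_t^\pm)^{1/2}$. With probability tending to one, $\sum\omega_t^2\le Cn$. By A4 and $\bar W\cp0$, the average of the $W_t^+$ is bounded away from zero in probability. Since $\omega_t^+\ge W_t^+$, H\"older's inequality shows that $A_+$ is too.

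Consider nonrandom rows of weights with $\sum\omega_t^2\le Cn$ and $A_\pm\to\alpha_\pm$, where $\alpha_+>0$. Apply (\ref{lap}) with $u_t=\lambda_+\omega_t^++\lambda_-\omega_t^-$ for $\lambda_\pm\ge0$. A standard normal $N$ satisfies $Ee^{-\lambda/(2N^2)}=e^{-\sqrt\lambda}$. Hence
\[
n^{-2}\Big(\sum\omega_t^+R_t,\ \sum\omega_t^-R_t\Big)\cd\frac{\beta^2}2\Big(\frac{\alpha_+^2}{N_1^2},\ \frac{\alpha_-^2}{N_2^2}\Big),
\]
where $N_1,N_2$ are independent standard normal variables. Therefore
\[
P\Big(\sum w_tR_t<0\Big)\longrightarrow P\big(|N_2/N_1|<\alpha_-/\alpha_+\big)=\frac2\pi\arctan\frac{\alpha_-}{\alpha_+}.
\]
By a subsequence argument, $P(\sum w_tR_t<0)-\frac2\pi\arctan(A_-/A_+)\to0$ uniformly over rows with $\sum\omega_t^2\le Cn$ and $A_+\ge c$. Averaging over the weights proves (\ref{arc}).

For signed weights, (\ref{neg}) gives $EA_-\ge c$, while $EA_-^2$ and $EA_+$ are bounded. The Paley--Zygmund and Markov inequalities then keep the right side of (\ref{arc}) away from zero. \hfill$\Box$

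\subsection{Special choices for the weights}

\textbf{Case 1.} For iid $N(1,1)$ weights, $E(w^-)^{1/2}\approx0.104$ and $E(w^+)^{1/2}\approx0.901$. The bound (\ref{arc}) tends to about $0.073$. So in large samples, on average more than $7\%$ of the bootstrap replicates do not exist.

\hd{Case 2.} For iid weights $1\pm\sigma$ with equal probabilities and $\sigma>1$, the bound tends to $\pi^{-1}\arccos(1/\sigma)$. This is $1/3$ at $\sigma=2$. For $0<\sigma\le1$ the bootstrap is consistent.

\hd{Case 3.} For iid $N(1,\sigma_n^2)$ weights with $\sigma_n\to\infty$ and $\sigma_n^2=o(n)$, the bound tends to $1/2$.

\subsection{A compact parameter set}

One can force $\hat\theta^*$ to exist by minimizing over a compact set. The tail of $X_t$ then sets a second limit on the weights.

Take $p=1$ and standard normal errors, with $b_1$ in the strict stationarity region. Let $\kappa$ be the positive root of $E(b_1\epsilon_1^2)^\kappa=1$. Then $\kappa>2$ for $b_1<1/\sqrt3$, $1<\kappa<2$ for $1/\sqrt3<b_1<1$, and $\kappa<1$ for $b_1>1$.

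\begin{res}[see Kesten 1973; de Haan, Resnick, Rootz\'en and de Vries 1989]\label{kes}
In this model $P(X_1^2>x)\sim cx^{-\kappa}$. Moreover, for some $c'>0$ and all $x>0$, $P(\max_{1\le t\le n}X_t^2\le xn^{1/\kappa})\to\exp(-c'x^{-\kappa})$.
\end{res}

\begin{thm}\label{cpt}
In this model, minimize the likelihood criteria over $\Theta'=[\underline c,\bar c]\times[0,\bar b]$, where $\underline c>0$ and $\theta_0$ is an interior point. Let the weights be admissible.

(a) If $\kappa>2$, the bootstrap is consistent.

(b) If $1<\kappa<2$, it is consistent if and only if $\sigma_n=o(n^{1-1/\kappa})$.

(c) If $\kappa<1$, it is inconsistent for iid normal weights, including $N(1,1)$.
\end{thm}

\hd{Proof} The proof of Theorem \ref{mle}(a) shows that, with probability tending to one, $Q\ge c_\delta n$ on $|\theta-\theta_0|\ge\delta$. So $\hat\theta\cp\theta_0$.

On $\Theta'$ we have $|g_t|\le F_t=C(1+X_t^2+X_{t-1}^2)$. If $\kappa>2$, then $\|F\|=O_P(\sqrt n)$. If $\kappa<2$, truncating at multiples of $n^{1/\kappa}$ and using Result \ref{kes} gives $\|F\|=O_P(n^{1/\kappa})$. By Lemma \ref{w}(a), $\sup_{\Theta'}|Q_B-Q|=O_P(\sigma_n\|F\|)$. This is $o_P(n)$ in case (a), and in case (b) under the stated condition. Then $\hat\theta^*\cp\theta_0$, and Lemma \ref{loc} gives consistency.

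For the negative statements, put
\[
y_t=g_t(\bar c,0)=X_t^2/\bar c+\log(\bar c/v_t)-\epsilon_t^2 .
\]
The last two terms are $O_P(\log n)$ uniformly in $t\le n$. By Result \ref{kes}, $\liminf P(\|y\|\ge An^{1/\kappa})>0$ for every $A$.

Let $1<\kappa<2$, and let $\sigma_n\ge cn^{1-1/\kappa}$ along a subsequence. With probability tending to one, $\|y\|_1\le Cn$. If also $\|y\|\ge An^{1/\kappa}$, then Lemma \ref{w}(b) applies, since $1/\kappa>1/2$. It gives $Q_B(\bar c,0)\le(C-cA)n$ with conditional probability at least $c$. Take $A$ large and use Lemma \ref{loc}.

If $\kappa<1$, truncation gives $\|y\|_1=O_P(n^{1/\kappa})$. So for a large constant $C$, we have $n+\|y\|_1\le C\|y\|$ with probability bounded away from zero. Given the data, $Q_B(\bar c,0)$ is $N(\sum y_t,\sigma_n^2\|y\|^2)$. Hence $P(Q_B(\bar c,0)\le-n)\not\to0$, and Lemma \ref{loc} applies again. \hfill$\Box$

\hd{Remark 1.} Part (c) shows that nonnegativity cannot be dropped from the consistency theorem of Varga and Zempl\'eni (2012), even with a compact parameter set and normal errors.

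\hd{Remark 2.} The failures above concern global minimization. On a small closed ball about $\theta_0$, both losses have square integrable envelopes. Lemmas \ref{w}(a) and \ref{loc} then give consistency for all admissible weights when the minimization is confined to that ball. A simulation based on a local search may therefore not reveal these failures.

\hd{Remark 3.} We have not classified weights that take negative values while $Ew_1^-\to0$, although Theorem \ref{lad}(b) applies to them. We have also not determined the exact limit of the left side of (\ref{arc}), or the boundary cases $\kappa=1,2$ of Theorem \ref{cpt}.

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Bhattacharya, A. (2012). Resampling in time series models. Project report supervised by A. Bose. arXiv:1201.1166.
\item Breiman, L. (1965). On some limit theorems similar to the arc-sin law. \emph{Theory Probab. Appl.} 10, 323--331.
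\item Chatterjee, S. and Bose, A. (2005). Generalized bootstrap for estimating equations. \emph{Ann. Statist.} 33, 414--436.
\item de Haan, L., Resnick, S. I., Rootz\'en, H. and de Vries, C. G. (1989). Extremal behaviour of solutions to a stochastic difference equation with applications to ARCH processes. \emph{Stochastic Process. Appl.} 32, 213--224.
\item Hall, P. and Yao, Q. (2003). Inference in ARCH and GARCH models with heavy-tailed errors. \emph{Econometrica} 71, 285--317.
\item Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. \emph{Acta Math.} 131, 207--248.
\item Langberg, M. and Schulman, L. J. (2010). Universal $\varepsilon$-approximators for integrals. \emph{Proc. SODA}, 598--607.
\item Laskowski, M. C. (1992). Vapnik--Chervonenkis classes of definable sets. \emph{J. London Math. Soc.} 45, 377--384.
\item O'Brien, G. L. (1980). A limit theorem for sample maxima and heavy branches in Galton--Watson trees. \emph{J. Appl. Probab.} 17, 539--545.
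\item Peng, L. and Yao, Q. (2003). Least absolute deviations estimation for ARCH and GARCH models. \emph{Biometrika} 90, 967--975.
\item Pr\ae stgaard, J. and Wellner, J. A. (1993). Exchangeably weighted bootstraps of the general empirical process. \emph{Ann. Probab.} 21, 2053--2086.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Varga, L. and Zempl\'eni, A. (2012). Weighted bootstrap in GARCH models. arXiv:1209.1302.
\item Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.} 9, 1051--1094.
\item Zhu, K. (2018). Statistical inference for autoregressive models under heteroscedasticity of unknown form. arXiv:1804.02348.
\end{list}

\end{document}
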